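# A Short Proof of the Sample Complexity Lower Bound for Goal-Conditioned Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned Hierarchical Reinforcement Learning (HRL) divides a task between a policy that sets sub-goals and a policy that pursues them. Robert, Pike-Burke and Faisal stated a lower bound on the number of episodes needed to learn both. We give a short, self-contained proof. It places one coin-tossing game at either level of the hierarchy and analyses that game with the inequality $\ln x\le x-1$. The proof allows randomised outputs, and it replaces the horizon of each level by the full horizon.

The original model has two readings. If the sub-goal is a state variable of the environment, as the original argument requires, we obtain the bound for any number of sub-goals. If the sub-goal is private to the agent, we obtain it under two mild size conditions and show that it is false when either is dropped.

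## 1 Motivation

A hierarchical agent replaces one large decision problem by two smaller ones. How much experience does it still need? Robert, Pike-Burke and Faisal [11, Theorem 3.1] answer that, for small $\delta$, every $(\epsilon,\delta)$-PAC algorithm with a deterministic output has an instance on which its number of episodes $N$ satisfies

$$
\mathbb E[N]=\Omega\left(\max\left\{\frac{|\mathcal S_l||\mathcal A_h||\mathcal A|H_l^2}{\epsilon^2}\ln\frac1{\delta+c_l},\ \frac{|\mathcal S_h||\mathcal A_h|H_h^2}{\epsilon^2}\ln\frac1{\delta+c_h}\right\}\right). \tag{1}
$$

The subscripts $l$ and $h$ refer to the low and high levels, and $c_l,c_h>0$ are constants.

Their argument applies the lower bound of Dann and Brunskill [4] at each level. That result in turn uses the bandit bound of Mannor and Tsitsiklis [9] and an optimisation over the failure probabilities of many bandits. The passage back to the original problem also leaves two gaps. It argues that accuracy at both levels is sufficient, whereas a lower bound needs necessity. It also does not construct an original problem that induces the hard instance at either level.

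We work in the original problem throughout. Our contributions are the following:

- We prove (1) from one elementary lemma and two explicit mazes, without invoking any earlier lower bound (Sec. 3 and Appendix A.1).
- We strengthen both $H_l^2$ and $H_h^2$ to $(H_lH_h)^2$.
- We show that, when the environment cannot see the sub-goal, (1) needs size conditions that are not stated in [11] (Sec. 3.1).

## 2 Background

Lower bounds for Markov Decision Processes (MDPs) usually hide bandits in the transitions. Strehl et al. [12] and Dann and Brunskill [4] use many bandits in parallel. We borrow this design, together with the absorbing good and bad states of [4]. Chen et al. [3] give a recent account of parallel constructions for regret.

The simplest complete PAC proof we know for flat MDPs is that of Domingues et al. [5]. It hides one good action in a tree, then uses a chain rule for relative entropy, data processing and estimates of the binary divergence. We also use a tree, to let the agent walk to its sub-goals.

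The rate in our lemma is standard. Its proof averages over coordinates, following Assouad [1], and compares each bandit with one that has no good arm, following Auer et al. [2]. The simplification is to make this comparison with a pointwise *linear* inequality, a special case of the convex-dual form of relative entropy (see [10]). This inequality can be summed directly, even at a random stopping time. We therefore need no data processing, no Pinsker or Jensen inequality, and no truncation.

Later work on learning both levels, such as [6, 8], gives upper bounds. The bound of Jonsson et al. [8] does not grow with the number of high-level states. This is consistent with our result, because their subproblems share one kernel and are connected in a known way.

### 2.1 Episodic Finite-Horizon Markov Decision Process

An MDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, an initial law $p_0$, an unknown stationary kernel $P$ and a horizon $H$. The reward $r:\mathcal S\to[-1,0]$ is known. A policy $\pi$ has value $V^\pi=\mathbb E\sum_{t=0}^{H-1}r(s_t)$, and $V^*$ is the largest value. Policies may be randomised and may depend on $t$. We write $[n]=\{1,\dots,n\}$.

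### 2.2 Episodic Finite-Horizon Hierarchical MDP

As in [11], states are pairs in $\mathcal S_l\times\mathcal S_h$, the sub-goals form a set $\mathcal A_h\subseteq\mathcal S_l$, and $H=H_lH_h$. We call the two coordinates of a state its *cell* and its *room*. Each room offers a known nonempty set of sub-goals.

A hierarchical policy is a pair $(\pi_l,\pi_h)$. The policy $\pi_h$ sees the room and selects an offered sub-goal. The policy $\pi_l$ sees the cell and the sub-goal, and acts until it reaches the sub-goal or has taken $H_l$ steps. The cell, sub-goal and action determine the law of the next cell, which gives a low-level MDP on $\mathcal S_l\times\mathcal A_h$. The internal rewards of both levels are known functions of the trajectory, so they carry no extra information.

The role of the sub-goal can be read in two ways, and we treat both.

**Visible sub-goals:** The sub-goal is a state variable of the environment. Transitions may depend on it, and the initial law may prescribe the first one. This is the freedom used in [11, Appendix A.1], where the low-level MDP is treated as an arbitrary MDP with $|\mathcal S_l||\mathcal A_h|$ states.

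**Private sub-goals:** Neither $p_0$ nor $P$ involves the sub-goal. This is the literal definition of the original MDP in [11, Sec. 2].

### 2.3 Probably-Approximately Correct RL

Call an instance *lossless* if a deterministic hierarchical policy attains $V^*$. On such an instance, competing with the best hierarchical policy is the same as competing with the best policy.

An algorithm observes complete trajectories, stops after a possibly random number $N$ of episodes, and returns a hierarchical policy $\hat\pi$. It is *$(\epsilon,\delta)$-PAC* if, on every lossless instance of the given sizes, it stops with $V^*-V^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$. A lower bound for these algorithms also covers algorithms that are PAC on all instances. The end of Appendix A.1 treats the definitions of $N$ that count inaccurate episodes.

### 2.4 Running Example

The *coin game* has $n$ contexts, $K\ge2$ arms, a bias $\gamma\in(0,1/2]$ and an unknown vector $\theta\in\{0,1,\dots,K\}^n$. In each round, the learner sees a fresh uniform context $i\in[n]$, chooses an arm $k\in[K]$, and observes a coin with

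$$
\Pr(\text{heads})=\tfrac12\big(1+\gamma\,\mathbb 1\{k=\theta_i\}\big).
$$

Thus $\theta_i$ is the good arm of context $i$, and $\theta_i=0$ means that there is none. The learner chooses when to stop and then outputs a guess $\hat\theta\in[K]^n$.

## 3 Lower Bound on the Sample Complexity of HRL

Let $m_l$ and $m_h$ denote the numbers of sub-goals that count at each level:

$$
(m_l,m_h)=\begin{cases}
\big(|\mathcal A_h|,\ |\mathcal A_h|\big)&\text{for visible sub-goals},\\[2pt]
\big(\min\{|\mathcal A_h|,|\mathcal S_h|\},\ \min\{|\mathcal A_h|,|\mathcal A|^{H_l}\}\big)&\text{for private sub-goals}.
\end{cases}
$$

The notation $\Omega$ in (1) leaves implicit that the sizes are nontrivial and that $\epsilon$ is small relative to the horizon. Restrictions of both kinds are inherited from [4, Theorem 2], and we make ours explicit.

**Theorem 3.1.** *Let $|\mathcal S_l|\ge8$ and $|\mathcal A|,|\mathcal A_h|,H_l,H_h\ge2$. Let $0<\epsilon\le H/160$ and $0<\delta\le1/10$. For every $(\epsilon,\delta)$-PAC algorithm, there is a lossless instance of the given sizes on which*

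$$
\mathbb E[N]\ \ge\ 10^{-7}\,\frac{H_l^2H_h^2}{\epsilon^2}\,\max\big\{|\mathcal S_l|\,m_l\,|\mathcal A|,\ |\mathcal S_h|\,m_h\big\}. \tag{2}
$$

*In particular, for any fixed $c_l,c_h>0$, the bound (1) holds with visible sub-goals. It holds with private sub-goals whenever*

$$
|\mathcal A_h|\le|\mathcal S_h|H_h^2\qquad\text{and}\qquad|\mathcal A_h|\le|\mathcal A|^{H_l}H_l^2. \tag{3}
$$

Appendix A.1 gives the full proof.

**Sketch of the proof:**

(i) Finding most of the good arms in the coin game takes $\Omega(nK/\gamma^2)$ rounds.

(ii) One episode in a maze can implement one round. At the low level, contexts are (cell, sub-goal) pairs and arms are actions. At the high level, contexts are rooms and arms are sub-goals.

(iii) The coin sends the agent to the goal or to a trap for the rest of the episode. With $\gamma$ of order $\epsilon/H$, an $\epsilon$-optimal policy must therefore find most of the good arms.

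### 3.1 Interpretation of the Sample Complexity Bound

**Temporal abstraction:** Both terms in (2) contain the full horizon, because a mistake at either level can cost the rest of the episode. Splitting the horizon does not by itself remove the worst-case factor $H^2$.

**High-level action space:** The first condition in (3) says exactly that the low-level term of (1), without its logarithm, is at most the flat rate $|\mathcal S||\mathcal A|H^2/\epsilon^2$. The second holds whenever there are no more sub-goals than action sequences of length $H_l$. The $n$-rooms and Taxi experiments in [11] satisfy both conditions. Neither condition can be dropped.

**Proposition 3.2.** *Let sub-goals be private. Fix $\epsilon$, $\delta$ and $H_l=H_h=2$, and let $|\mathcal S_l|=|\mathcal A_h|=u\to\infty$. There is an $(\epsilon,\delta)$-PAC algorithm using $O(u^2\ln u)$ episodes in each of the following cases:*

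*(a) $|\mathcal S_h|=1$ and $|\mathcal A|=u$, where only the first condition in (3) fails;*

*(b) $|\mathcal S_h|=u^2$ and $|\mathcal A|=2$, where only the second fails.*

In both cases, (1) would require $\Omega(u^3)$ episodes whenever its logarithms are positive. The proposition is proved in Appendix A.2 and is not used in the proof of the theorem.

## 4 Conclusion

Both terms of the hierarchical lower bound count the context–arm pairs of one game. Placing this game directly in the original MDP removes the need to compare value functions across levels, and it improves the dependence on the horizon. Our mazes contain an irreversible trap. A natural next question is how much temporal abstraction saves when the agent can always recover from a failed sub-goal.

## A Appendix

### A.1 Proof of Theorem 3.1

**Part (i): The coin game.**

**Lemma A.1.** *Suppose that a learner stops after $N$ rounds and satisfies $\frac1n\sum_i\mathbb P_\theta(\hat\theta_i=\theta_i)\ge\frac45$ for every $\theta\in[K]^n$. Then*

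$$
T:=\max_{\theta\in\{0,\dots,K\}^n}\mathbb E_\theta[N]\ \ge\ \frac{nK}{20\gamma^2}.
$$

*Proof.* Assume $T<\infty$. Fix a context $i$ and all the other coordinates of $\theta$, and write $\mathbb P_k$ for the law of the run when $\theta_i=k$. For $k\in[K]$, let $N_k$ count the rounds with context $i$ and arm $k$.

The likelihood ratio $L_k=d\mathbb P_k/d\mathbb P_0$ has one factor for each of these rounds: $1+\gamma$ for heads and $1-\gamma$ for tails. Under $\mathbb P_0$, each of these coins is fair given the past, and each context is uniform given the past. Summing over rounds, which is legitimate because $\mathbb E_0N<\infty$, gives

$$
\mathbb E_0\ln L_k=\tfrac12\ln(1-\gamma^2)\,\mathbb E_0N_k\ge-\gamma^2\,\mathbb E_0N_k,
\qquad
\sum_{k=1}^K\mathbb E_0N_k=\frac{\mathbb E_0N}{n}\le\frac Tn.
$$

Apply $\ln x\le x-1$ to $x=L_k/2$ when $\hat\theta_i=k$, and to $x=L_k$ otherwise:

$$
\ln L_k\le L_k-1-\big(L_k/2-\ln2\big)\mathbb 1\{\hat\theta_i=k\}.
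$$

Taking expectations under $\mathbb P_0$, using $\mathbb E_0L_k=1$ and rearranging, we get

$$
\mathbb P_k(\hat\theta_i=k)\le(2\ln2)\,\mathbb P_0(\hat\theta_i=k)+2\gamma^2\,\mathbb E_0N_k.
$$

Average over $k\in[K]$, then over the other coordinates in $[K]^{n-1}$, and then over $i$. Since $K\ge2$,

$$
\frac45\le\frac{2\ln2}{K}+\frac{2\gamma^2T}{nK}\le\frac7{10}+\frac{2\gamma^2T}{nK}.\qquad\square
$$

**Part (ii): Two mazes.** Put $q=\lfloor|\mathcal S_l|/4\rfloor$, so that $q\ge2$ and $q\ge|\mathcal S_l|/8\ge|\mathcal A_h|/8$.

Each maze has two absorbing states, a *goal* and a *trap*. They occupy the same cell in two different rooms, or two cells if there is only one room. The reward is $0$ at the goal and $-1$ elsewhere, as in the running example of [11]. Certain sub-goals $e_1,e_2,\dots$ serve as *exits*. States whose transitions are not specified below are absorbing.

*The low-level maze.* Take $m=\min\{m_l,q\}$ exits and $q$ further cells, called entrances. A context is a uniformly drawn pair $(x,j)$, where $x$ is an entrance and $j\in[m]$.

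- With visible sub-goals, every room offers all the exits. The agent starts in cell $x$ of room $1$ with sub-goal $e_j$.
- With private sub-goals, the agent starts in cell $x$ of room $j$, which offers only $e_j$. Rooms beyond the first $m$ copy room $1$.

The arm is the first action. On tails, the agent moves to the trap. On heads, it moves to $e_j$ at time $d=1$ and then to the goal. Hence

$$
nK=qm|\mathcal A|\ge|\mathcal S_l|\,m_l\,|\mathcal A|/64. \tag{4}
$$

*The high-level maze.* Every room offers the same $K=\min\{m_h,q\}\ge2$ exits. The agent starts in a fixed root cell of a uniformly drawn room, and this room is the context. It then reaches an exit of that room in exactly $d$ steps.

- With visible sub-goals, $d=1$ and every action takes the agent to its sub-goal.
- With private sub-goals, let $d$ be the least integer with $|\mathcal A|^d\ge K$, so $d\le H_l$. Build a complete $|\mathcal A|$-ary tree of depth $d$ from the root, in which actions select children. Merge its leaves into the $K$ exits by a fixed surjection. The tree has fewer than $2|\mathcal A|^{d-1}<2K$ internal cells.

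The arm is the exit reached. The next step leads to the goal on heads and to the trap on tails. Hence

$$
nK=|\mathcal S_h|K\ge|\mathcal S_h|\,m_h/8. \tag{5}
$$

Both mazes are valid instances. Each uses at most $3q+2\le|\mathcal S_l|$ cells. In each, the cell, sub-goal and action determine the law of the next cell. (In the second maze, if there are several rooms, the coin affects only the next room.)

Both mazes are also lossless for every $\theta$. A policy is optimal if it plays the good arm wherever one exists. In the first maze, $\pi_l$ can do this because it sees $(x,e_j)$. In the second, $\pi_h$ names the good exit and $\pi_l$ walks to it. In both cases this $\pi_l$ is also optimal for reaching its own sub-goal.

**Part (iii): From policies to guesses.** In either maze, heads puts the agent at the goal for $D=H-d-1$ steps. Since $d\le H_l\le H/2$ and $H\ge4$, we have $D\ge H/4$. Set $\gamma=20\epsilon/D$, which is at most $1/2$.

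An episode depends on $\theta$ only through its single coin. The algorithm is therefore a learner in the coin game, playing one round per episode. When it returns $\hat\pi$, let $\hat\theta_i$ be the arm chosen in a simulated run of $\hat\pi$ from context $i$. This simulation uses no samples, because all moves before the coin are known.

Fix $\theta\in[K]^n$ and put $p=\frac1n\sum_i\mathbb P_\theta(\hat\theta_i=\theta_i\mid\hat\pi)$. Then

$$
V^{\hat\pi}=-H+\frac D2(1+\gamma p),\qquad V^*-V^{\hat\pi}=\frac{D\gamma}2(1-p)=10\epsilon(1-p).
$$

The PAC guarantee gives $p\ge9/10$ with probability at least $9/10$, so $\mathbb E_\theta\,p\ge0.81>4/5$. By Lemma A.1, some $\theta\in\{0,\dots,K\}^n$ satisfies

$$
\mathbb E_\theta[N]\ge\frac{nKD^2}{8000\,\epsilon^2}\ge\frac{nKH^2}{128000\,\epsilon^2}.
$$

Choose the maze with the larger value of $nK$. Since $64\cdot128000<10^7$, the bounds (4) and (5) give (2).

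To deduce (1), note that $m_lH_h^2\ge|\mathcal A_h|$ and $m_hH_l^2\ge|\mathcal A_h|$. These inequalities are immediate for visible sub-goals and follow from (3) for private ones. Finally, the logarithms in (1) are at most the constants $\ln(1/c_l)$ and $\ln(1/c_h)$. $\square$

**Other ways of counting episodes.** Suppose an algorithm plays hierarchical policies indefinitely, and let $B$ count the episodes whose policy is not $\epsilon$-optimal. Suppose that, for some $M>0$, every lossless instance satisfies $\mathbb E[B]\le M$ or $\Pr(B\le M)\ge19/20$.

Draw $J$ uniformly from $[\lceil20M\rceil]$, stop after $J-1<20M$ episodes, and return the policy planned for episode $J$. This procedure is $(\epsilon,1/10)$-PAC, so $20M$ is at least the right-hand side of (2). The same conclusion holds for the index of the last inaccurate episode, used in [11, Definition 2.2], because that index is at least $B$.

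### A.2 Proof of Proposition 3.2

Here $H=4$, and constants may depend on $\epsilon$ and $\delta$.

**Part (a).** With one room, every Markov policy is a low-level policy that ignores its sub-goal. We may therefore use a flat algorithm. Jin et al. [7, Theorem 1] prove that, for rewards in $[0,1]$ and any $\eta\in(0,1)$, Q-learning with Hoeffding bonuses has regret

$$
O\Big(\sqrt{H^5|\mathcal S||\mathcal A|R\ln(|\mathcal S||\mathcal A|HR/\eta)}\Big)
$$

over $R$ episodes, with probability at least $1-\eta$.

Add $1$ to the rewards, take $\eta=1/R$, and return the policy of a uniformly chosen episode. Its expected gap is $O\big(\sqrt{u^2\ln(uR)/R}\big)$, which is at most $\epsilon\delta$ for some $R=O(u^2\ln u)$. Markov's inequality gives the PAC guarantee.

**Part (b).** Allowing for time dependence, there are at most $u^{4u^2}$ deterministic high-level policies and $2^{4u^2}$ deterministic low-level policies. Play $R$ episodes with uniformly random actions.

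For each deterministic pair and each episode, record $2^4$ times the return if that pair, run along the observed states, would have chosen all four observed actions. Otherwise record $0$. Since the environment ignores sub-goals, this is an unbiased estimate of the pair's value. It lies in $[-64,0]$.

By Hoeffding's inequality and a union bound, some $R=O(u^2\ln u)$ makes every empirical mean accurate to within $\epsilon/2$ with probability at least $1-\delta$. On a lossless instance, the pair with the largest mean is then $\epsilon$-optimal. $\square$
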